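# A Grid-Independent Approximation Theorem for Partial Outer Convexification in Traffic Light Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Göttlich, Potschka, and Ziegler support their relax-and-round heuristic for traffic light optimization with an approximation lemma whose constant grows exponentially in $1/\Delta x$. We prove an estimate whose constants depend on neither the spatial nor the temporal grid. It holds for their Lax–Friedrichs discretization on arbitrary networks, with demand–supply conditions at the network boundary. We assume that the flow function is uniformly concave and that no light configuration can overload a road. If a binary control falls behind a relaxed one by at most $\varepsilon$ in green time, then it admits a feasible trajectory whose vehicle counts and objective value are within $O(h)$ of the relaxed ones, where $h=\varepsilon+\Delta x|\log\Delta x|$. The densities are within $O(\sqrt h)$ in $L^1$. Both exponents are optimal, and an additive term of order $\Delta x$ is unavoidable. If no road is initially empty or completely jammed, one convex program and one simulation solve the discretized problem with an a priori guarantee. This guarantee allows minimum green and maximum red times. If lights may always be switched to red, it alternatively allows minimum phase lengths together with flux maximization at the junctions.

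**Key words.** partial outer convexification, traffic networks, monotone schemes, integer gap, convex relaxation

**AMS subject classifications.** 35L65, 49J20, 65M12, 90C11, 90C25

## 1. Introduction.

The model of Lighthill and Whitham [13] and Richards [19] describes the traffic on a road by a scalar conservation law. Coupling such laws at signalized junctions [4, 7] turns the design of traffic light programs into a mixed-integer boundary control problem for a nonlinear hyperbolic system.

Partial outer convexification (POC) treats such problems by relaxing the switching decisions and rounding afterwards [20, 21]. Its theory covers ordinary differential equations and semilinear evolution equations [6, 11, 12, 15]. Göttlich, Potschka, and Ziegler [8] applied it to traffic lights. Their main result [8, Lemma 1] bounds the distance between the relaxed and the rounded densities by a multiple of the accumulated rounding error. As they point out, this multiple depends on the spatial grid. It contains the exponential of a Lipschitz constant of order $1/\Delta x$, so the bound diverges when space and time are refined together. Moreover, the rounded densities are computed from the relaxed junction fluxes and need not satisfy the junction constraints.

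Related estimates are known for the undiscretized equation. Han et al. [10] compare fixed-cycle signals with an averaged model. They obtain error bounds in the absence of spillback and show that convergence can fail in its presence. Han and Gayah [9] refine the averaged model to account for spillback and offsets. Cardaliaguet and Souganidis [3] prove weak-$*$ continuity with respect to the control for a single junction on a line, and [2] homogenizes traffic lights at a junction of three roads. For the cell transmission model, convex relaxations are exact when suitable flows can be controlled continuously [5, 22]. To our knowledge, none of these works bounds the integer gap of the discretized network problem uniformly in the grid.

We prove such a bound in Theorem 1. It requires a uniformly concave flow function and light configurations that cannot overload a road. Cycles, spillback, and arbitrary initial densities are allowed. For roads that start neither empty nor completely jammed, Theorem 7 replaces the nonconvex first stage of [8] by a convex program and gives guarantees for constraints that couple over time. If lights may always be switched to red, it also restores the flux maximization that [8] omits. Section 5 shows that the rates in Theorem 1 are optimal up to the logarithm. All results concern the discretized problem, and we do not study convergence to the continuous one.

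The proof keeps a short queue in front of each light, so that green time is used almost at capacity. This resembles the use of safety stocks for tracking fluid solutions of queueing networks [14]. We work with cumulative counts [17], in which the dynamics are monotone and concave, as Schmitt and Lygeros [22] observed for the cell transmission model. The main difficulty is that numerical diffusion smears a short queue. We overcome it by showing that a soft minimum of discrete subsolutions is again a subsolution. This is a discrete counterpart of the Cole–Hopf transformation and of the minimum property of Barron and Jensen [1]. The passage from counts to densities follows ideas of Oleinik [18] and of Nessyahu and Tadmor [16].

## 2. Problem formulation.

### 2.1. Traffic flow on road networks.

The network is a finite directed graph with a set $E$ of roads of lengths $L_i\in[L_{\min},L_{\max}]$. The roads in $E^{\rm in}$ start at an entry of the network, and those in $E^{\rm out}$ end at an exit. All other road ends lie at inner junctions. On each road the density $\rho\in[0,1]$ obeys $\partial_t\rho+\partial_xf(\rho)=0$. We assume:

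**(A1)** $f\in C^2[0,1]$, $f(0)=f(1)=0$, and $f''\le-\kappa<0$.

Let $v=\max|f'|$, and let $f^*=f(\rho^*)$ be the maximal flow. Then $\kappa\le2v$ and $f^*\le v/2$. The demand and supply functions
$$D(\rho)=f(\min\{\rho,\rho^*\}),\qquad S(\rho)=f(\max\{\rho,\rho^*\})$$
are concave.

At an inner junction, the fraction $d_{ij}\ge0$ of the outflow of road $i$ enters road $j$, with $\sum_jd_{ij}=1$. We write $d$ for the smallest positive $d_{ij}$ and $c\ge1$ for the largest number of incoming roads at a junction.

### 2.2. Traffic light optimization.

Every road $i\notin E^{\rm out}$ ends at a light. The admissible configurations form a set $\Omega=\{a^1,\dots,a^{n_\Omega}\}$ of binary vectors, where $a_i^s=1$ means green. The aim is to maximize the cumulative flow on $[0,T]$. We assume that no configuration can overload a road:

**(A2)** $\sum_id_{ij}a_i^s\le1$ for all $j$ and $s$.

This holds whenever no two simultaneously green roads feed the same road. It cannot be omitted. Let two congested roads merge into a free one, and let the configurations "both green" and "both red" have weight $1/2$ each. The relaxation below then transmits the flow $f^*$, whereas a binary control that is green half of the time transmits at most $f^*/2$ on average.

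## 3. Discretization.

### 3.1. Dynamic constraints.

Road $i$ is divided into $K_i\ge2$ cells of width $\Delta x$. We set $t_n=n\Delta t$, $T=n_T\Delta t$, and $\lambda=\Delta t/\Delta x$, and we drop the road index where possible. In conservative form, the scheme [8, (18)] reads
$$\rho_k^{n+1}=\rho_k^n-\lambda(F_k^n-F_{k-1}^n),\qquad k=1,\dots,K. \tag{1}$$
Here $F_0^n=u^n$ is the inflow, $F_K^n=w^n$ is the outflow, and otherwise
$$F_k^n=F(\rho_k^n,\rho_{k+1}^n),\qquad F(x,y)=\frac{f(x)+f(y)}2+\frac{\nu}{\Delta x}(x-y).$$
Throughout the paper we require
$$\frac{v\Delta x}{2}\le\nu\le\frac{\Delta x^2}{4\Delta t}. \tag{2}$$
The choice in [8] is $\nu=v\Delta x/2$ with any $\Delta t\le\Delta x/(2v)$. With $\eta=\nu\Delta t/\Delta x^2$, condition (2) says that $\lambda v\le2\eta\le1/2$. Hence the numbers
$$p_-=\eta+\tfrac\lambda2f'(\rho_k),\qquad p_+=\eta-\tfrac\lambda2f'(\rho_{k+1}),\qquad p_0=1-p_--p_+$$
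satisfy $0\le p_\pm\le2\eta$ and $p_0\ge0$.

A *trajectory* of a road is a solution of (1), for the given initial densities in $[0,1]$, such that
$$0\le u^n\le S(\rho_1^n),\qquad 0\le w^n\le D(\rho_K^n). \tag{3}$$
Its densities stay in $[0,1]$. In the interior cells this follows from monotonicity. In the last cell, the updates with $w=D(\rho_K)$ and with $w=0$ are monotone and preserve the constant states $0$ and $1$, respectively. The first cell is symmetric.

Given inflow demands $q_i^n\ge0$, the roads are coupled by
$$u_j^n=\sum_id_{ij}w_i^n\ \ (j\notin E^{\rm in}),\qquad u_i^n=\min\{q_i^n,S(\rho_{i,1}^n)\}\ \ (i\in E^{\rm in}),\qquad w_i^n=D(\rho_{i,K}^n)\ \ (i\in E^{\rm out}). \tag{4}$$
The last two conditions are the usual demand–supply form of prescribed inflow and free outflow. We use them in place of the ghost cells of [8].

### 3.2. Partial outer convexification.

A control is a sequence $\omega^n$ in the unit simplex of $\mathbb R^{n_\Omega}$. It is *binary* if every $\omega^n$ is a unit vector. Its green fractions $\alpha_i^n=\sum_s\omega_s^na_i^s$ restrict the outflows by
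$$w_i^n\le\alpha_i^nD(\rho_{i,K}^n),\qquad i\notin E^{\rm out}. \tag{5}$$
Problem **(P)** is to maximize
$$J=\sum_{i\in E}\sum_{n=1}^{n_T}\sum_{k=1}^{K_i}f(\rho_{i,k}^n)\Delta x\Delta t+\sum_{i\notin E^{\rm in}}\sum_{n=0}^{n_T-1}u_i^n\Delta t$$
over binary controls, subject to (1) and (3)–(5). Apart from the treatment of the network boundary, this is problem (22) of [8] with the auxiliary variables eliminated. Its *relaxation* admits all controls.

As in [8], problem (P) allows vehicles to be held at a green light. We say that *flux maximization* holds if, in every step and at every inner junction, $\sum_iw_i^n$ is maximal subject to (3)–(5).

Let $\beta$ be a binary control with green indicators $b_i^n=\sum_s\beta_s^na_i^s$. We say that $\beta$ has *deficit* at most $\varepsilon\ge0$ relative to $\omega$ if
$$\Delta t\sum_{l=p}^{n-1}(\alpha_i^l-b_i^l)\le\varepsilon\qquad\text{for all }i\text{ and }0\le p\le n\le n_T. \tag{6}$$
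If the rounding problem [8, (28)] has objective value $\varepsilon'$, then (6) holds with $\varepsilon=2n_\Omega\varepsilon'$.

### 3.3. Cumulative counts and a convex relaxation.

The *counts* of a trajectory are
$$N_k^0=\Delta x\sum_{l>k}\rho_l^0,\qquad N_k^{n+1}=N_k^n+\Delta tF_k^n,\qquad k=0,\dots,K.$$
Thus $\rho_k^n=(N_{k-1}^n-N_k^n)/\Delta x$. The initial mass of the road is $m=N_0^0$. Its cumulative inflow and outflow are $U^n=N_0^n-m$ and $W^n=N_K^n$. We put
$$\sigma=\min_{i\in E}\min\{m_i,\,L_i-m_i\}\ge0 .$$

Let $\mathcal P$ be the convex set of *profiles* $X\in\mathbb R^{K+1}$ whose densities $\rho_k=(X_{k-1}-X_k)/\Delta x$ lie in $[0,1]$. On $\mathcal P$ define
$$H_0(X)=X_0+\Delta tS(\rho_1),\qquad H_k(X)=X_k+\Delta tF(\rho_k,\rho_{k+1})\ \ (0<k<K),\qquad H_K(X)=X_K+\Delta tD(\rho_K).$$
These maps are concave and nondecreasing, and they commute with the addition of constants. For $0<k<K$ the gradient of $H_k$ is $(p_-,p_0,p_+)$. Since $H_k(0)\ge0$, concavity gives
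$$H_k((1-\theta)X)\ge(1-\theta)H_k(X)\qquad(0\le k\le K,\ 0\le\theta\le1). \tag{7}$$

A sequence of profiles is a *subsolution* if $X_k^{n+1}\le H_k(X^n)$ for $0<k<K$. Induction yields the following *comparison principle*. A subsolution lies below the counts of a trajectory up to time $n$ if it does so at time $0$ and, up to time $n$, at the nodes $0$ and $K$.

We also use the *reflection*
$$f\mapsto f(1-\cdot),\qquad N_k\mapsto N_{K-k}-m+(K-k)\Delta x .$$
It preserves (A1), the scheme, and subsolutions. It interchanges $U$ with $W$, $S$ with $D$, and $m$ with $L-m$.

The objective is almost linear in the counts. Indeed,
$$\Delta x\sum_{k=1}^{K-1}F_k=\Delta x\sum_{k=1}^Kf(\rho_k)-\frac{\Delta x}2\big(f(\rho_1)+f(\rho_K)\big)+\nu(\rho_1-\rho_K),$$
and $f^*\Delta x\le\nu$. Shifting the time index in $J$ costs at most $f^*L\Delta t$ per road. Hence all trajectories satisfy
$$|J-J_0(N)|\le R:=\sum_{i\in E}(2\nu T+f^*L_i\Delta t), \tag{8}$$
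where
$$J_0(N)=\sum_{i\in E}\sum_{k=1}^{K_i-1}\Delta x\,(N_{i,k}^{n_T}-N_{i,k}^0)+\sum_{i\notin E^{\rm in}}U_i^{n_T}.$$

Problem **(C)** is to maximize $J_0(N)$ over controls $\omega$ and profiles $N_i^n\in\mathcal P$ with the given $N_i^0$. With $u$ and $w$ denoting the difference quotients of $U$ and $W$, its constraints are
$$\begin{gathered}N_{i,k}^{n+1}\le H_k(N_i^n)\ \ (0\le k\le K_i),\qquad u_i^n\ge0,\qquad w_i^n\ge0,\\ u_j^n=\sum_id_{ij}w_i^n\ \ (j\notin E^{\rm in}),\qquad u_i^n\le q_i^n\ \ (i\in E^{\rm in}),\qquad w_i^n\le\alpha_i^nf^*\ \ (i\notin E^{\rm out}).\end{gathered}$$
This is a convex program, and for quadratic $f$ it is a second-order cone program. Every feasible point of the relaxation of (P) is feasible for (C). All feasible points of (C) satisfy $0\le N_{i,k}^n\le f^*T+L_i$.

## 4. Computation of near-optimal solutions.

We group the time steps into *blocks* of $r$ steps, of duration $\tau=r\Delta t$, and define
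$$\mu=\frac{4\nu}\kappa,\qquad \ell=\log\frac{2vL_{\max}}{f^*\Delta x},\qquad g=2\Delta x+\mu\ell,\qquad \delta=\frac gd+f^*(\varepsilon+2\tau),\qquad n_0=\Big\lfloor\frac{\min_iK_i}{4\eta}\Big\rfloor .$$
Note that $\ell\ge1$, $n_0\ge1$, and $M:=\mu/\Delta x\ge1$.

A *plain diverge* is an inner junction with a single incoming road whose light is green in every configuration. Plain diverges may be declared *free*, and all other inner junctions are *gated*. A road end is gated if it lies at a gated junction, and free otherwise.

We use one of two sets of parameters, with $\delta_n=\delta+\zeta_n/d$ and $G_n=(g+\zeta_n)/d$ in both.

- **(i)** If $\sigma>0$, we take $\theta=c\delta/\sigma$ and $\zeta_n=0$.
- **(ii)** If $r=1$ and all inner junctions are gated, we take $\theta=c\mu/L_{\max}$. We set $\zeta_n=0$ for $n\le n_0$ and $\zeta_n=c\delta_{n-n_0}$ for $n>n_0$.

In both cases $\zeta_n$ is nondecreasing, $G_n$ is constant on blocks, and
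$$\theta\ge c\mu/L_{\max},\qquad c\delta_p\le\theta\sigma+\zeta_n\quad\text{for }1\le p\le n-n_0. \tag{9}$$

For $\theta<1$ the method consists of three steps.

1. **Relax.** Take a feasible point $(N,\omega)$ of (C), for example a solution of the relaxation of (P).
2. **Round.** Take a binary control $\beta$ that is constant on blocks and satisfies (6).
3. **Simulate.** Compute a trajectory $\tilde N$ satisfying (4), and monitor the *backlogs*
$$Y_i^n=(1-\theta)U_i^n-\tilde U_i^n,\qquad Z_i^n=(1-\theta)W_i^n-\tilde W_i^n .$$
At the first step $p$ of a block, an incoming road $i$ of a gated junction is *opened* for that block if and only if $b_i^p=1$ and $Z_i^p\ge G_p+\tau f^*$. The incoming road of a free junction is always open. Closed roads send no flow. In each step, every inner junction transmits a maximal total flow from its open roads, subject to (3) and (4). Ties may be broken by any fixed rule.

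The result is a feasible point of (P) with control $\beta$.

### 4.1. Case I: A prescribed binary control.

We write $\|\rho\|_1=\Delta x\sum_k|\rho_k|$.

**Theorem 1.** *Assume* (A1), (A2), *and* (2). *Let $(\rho,\omega)$ be feasible for the relaxation of* (P), *with counts $N$. Let $\beta$ be any binary control satisfying* (6). *Put $r=1$ and $\mathcal E=C\delta$, where*
$$C=c\Big(1+\frac{f^*T}{L_{\max}}+\Big(1+\frac cd\Big)^{8\nu T/(L_{\min}\Delta x)}\Big)\qquad\text{or, if }\sigma>0,\qquad C=\frac{c\,(f^*T+2L_{\max})}\sigma .$$
*Then* (P) *has a feasible point $(\tilde\rho,\beta)$, with counts $\tilde N$, such that on every road and for all $k$ and $n\ge1$,*
$$0\le N_k^n-\tilde N_k^n\le\mathcal E, \tag{10}$$
$$\|\rho^n-\tilde\rho^n\|_1\le4\Big(ML\Big(11+\frac{2L}{vt_n}\Big)\mathcal E\Big)^{1/2}. \tag{11}$$
*Moreover,*
$$|J(\rho)-J(\tilde\rho)|\le\mathcal E\sum_{i\in E}(L_i+1)+2R. \tag{12}$$

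If $\nu/\Delta x$ is bounded, as it is in [8], then $C$ and $M$ are bounded independently of both grids. In that case $\delta=O(\varepsilon+\Delta x|\log\Delta x|)$ and $R=O(\Delta x)$.

The proof starts from the soft minimum
$$x\oplus y=-\mu\log\big(e^{-x/\mu}+e^{-y/\mu}\big)\le\min\{x,y\}.$$
This operation is associative and increasing in both arguments. We apply it to profiles componentwise.

**Lemma 2.** *If $X$ and $X'$ are subsolutions, then so is $X\oplus X'$.*

*Proof.* The map $X\mapsto y=e^{-X/\mu}$ takes $\mathcal P$ onto the convex cone
$$\{y>0:\ y_{k-1}\le y_k\le e^{\Delta x/\mu}y_{k-1}\}.$$
It turns $\oplus$ into addition, so $\mathcal P$ is closed under $\oplus$.

Fix $0<k<K$, and put $\Gamma(y)=\exp(-H_k(-\mu\log y)/\mu)$. This function is positively homogeneous of degree one. For a direction $y'$, let $z_l=y_l'/y_l$. Differentiating twice gives
$$\frac{\Gamma''(y)[y',y']}{\Gamma(y)}=-\mu H_k''[z,z]-\operatorname{Var}(z),$$
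where the variance of $(z_{k-1},z_k,z_{k+1})$ is taken with the weights $(p_-,p_0,p_+)$.

Let $\Sigma=(z_{k-1}-z_k)^2+(z_{k+1}-z_k)^2$. The variance is at most the second moment about $z_k$, so $\operatorname{Var}(z)\le2\eta\Sigma$. By (A1),
$$-\mu H_k''[z,z]\ge\frac{\mu\kappa\Delta t}{2\Delta x^2}\,\Sigma=2\eta\Sigma .$$
Thus $\Gamma$ is convex and therefore subadditive. This means that $H_k(X\oplus X')\ge H_k(X)\oplus H_k(X')$ for all profiles $X,X'$, which implies the claim. ∎

The next two lemmas concern a single road. In both, $N$ belongs to a feasible point of (C), $\tilde N$ is any trajectory defined up to time $n$, $0\le\theta<1$, and $\zeta\ge0$. We use the identity
$$(1-\theta)N_0^p-\tilde N_0^p=Y^p-\theta m. \tag{13}$$

**Lemma 3.** *If $Y^p\le\theta m+\zeta$ and $Z^p\le\zeta$ for all $p\le n$, then $\tilde N^n\ge(1-\theta)N^n-\zeta$ and, for $n<n_T$,*
$$\tilde W^n+\Delta tD(\tilde\rho_K^n)\ge(1-\theta)W^{n+1}-\zeta .$$
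*If instead $Z^p\le\theta(L-m)+\zeta$ and $Y^p\le\zeta$ for all $p\le n$, then*
$$\tilde U^n+\Delta tS(\tilde\rho_1^n)\ge(1-\theta)U^{n+1}-\zeta .$$

*Proof.* By (7), $(1-\theta)N-\zeta$ is a subsolution. It lies below $\tilde N$ at time $0$ because $N^0\ge0$. It lies below $\tilde N$ at both end nodes by (13) and the hypothesis. Comparison gives the first inequality. Applying $H_K$ and using (7) gives the second. The third follows by reflection. ∎

The following lemma shows that a backlog of size $g$ makes almost the full capacity available.

**Lemma 4.** *Let $\bar n=\max\{n-n_0,0\}$. If $Y^p\le\theta m+\zeta$ for all $p\le\bar n$ and $Z^n\ge g+\zeta$, then*
$$D(\tilde\rho_K^n)\ge(1-\mu/L_{\max})f^* .$$
*If instead $Z^p\le\theta(L-m)+\zeta$ for all $p\le\bar n$ and $Y^n\ge g+\zeta$, then the same bound holds for $S(\tilde\rho_1^n)$.*

*Proof.* By reflection it suffices to prove the first claim. We begin with a bound on the speed of propagation. Both $F(x,y)\le F(x,0)$ and $D(x)$ are at most $2\nu x/\Delta x$. Therefore
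$$N_k^{p+1}\le(1-2\eta)N_k^p+2\eta N_{k-1}^p\quad(1\le k\le K),\qquad N_0^{p+1}\le N_0^p+2\eta\Delta x .$$
Induction on $l$ gives $N_k^{\bar n+l}-N_0^{\bar n}\le2^{-k}(1+2\eta)^l\Delta x$. Since $(1+2\eta)^{n_0}\le e^{K/2}\le2^K$, we obtain
$$W^n\le N_0^{\bar n}+\Delta x. \tag{14}$$

Now consider, for $p\le n$, the profiles
$$A_k^p=\tilde W^p+\rho^*(K-k)\Delta x,\qquad B_k^p=(1-\theta)N_k^p-\zeta,\qquad \bar B_k^p=B_0^{\bar n}.$$
All three are subsolutions. For $A$ this follows from $\tilde w\le f^*=F(\rho^*,\rho^*)$, for $B$ from (7), and for $\bar B$ from $F(0,0)=0$. By Lemma 2, $Q=B\oplus\bar B\oplus A$ is a subsolution.

We have $Q^0\le B^0\le\tilde N^0$ and $Q_K^p\le A_K^p=\tilde N_K^p$. With $p'=\min\{p,\bar n\}$, identity (13) and the hypothesis give
$$Q_0^p\le B_0^{p'}\le\tilde N_0^{p'}\le\tilde N_0^p .$$
Hence $Q^n\le\tilde N^n$ by comparison.

At time $n$ and node $K-1$ we have $A\le\tilde W^n+\Delta x$ and $B\ge\tilde W^n+g$. By (14) we also have $\bar B\ge\tilde W^n+g-\Delta x$. So $B$ and $\bar B$ both exceed $A$ there by at least $\mu\ell$, and
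$$\tilde N_{K-1}^n\ge A_{K-1}^n-\mu\log(1+2e^{-\ell})\ge\tilde W^n+\rho^*\Delta x-2\mu e^{-\ell}.$$
Thus $\tilde\rho_K^n\ge\rho^*-2\mu e^{-\ell}/\Delta x$. Since $D$ is nondecreasing and $v$-Lipschitz, the definition of $\ell$ gives the claim. ∎

**Proposition 5.** *Assume* (A1), (A2), *and* (2), *and use the parameters* (i) *or* (ii) *with $\theta<1$. Then the trajectory of step* 3 *satisfies $0\le Z_i^n\le\delta_n$ on the incoming roads of gated junctions. On every road,*
$$\tilde N^n\ge(1-\theta)N^n-c\delta_n. \tag{15}$$

*Proof.* Put $\zeta_n^*=0$ in case (i) and $\zeta_n^*=c\delta_n$ in case (ii). We prove the following statements by induction on $n$.

- (a) $0\le Z_i^n\le\delta_n$ on the incoming roads of gated junctions.
- (b) The backlog at every free end is at most $\zeta_n^*$.
- (c) In all steps before $n$, every open road at a gated junction has outflow at least $(1-\theta)f^*$.

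They hold for $n=0$. Assume them up to $n$. At inner junctions we have $Y_j=\sum_id_{ij}Z_i$. Hence all backlogs at a time $p\le n$ are at most $c\delta_p$.

*Open roads.* Let road $i$ be open at a gated junction in step $n$. Its backlog decreases by at most $\Delta tf^*$ per step, so the opening rule gives $Z_i^n\ge G_n+\Delta tf^*$. In particular $Z_i^{n+1}\ge0$. The backlog of a closed road cannot decrease, so the lower bound in (a) persists.

We also have $Z_i^n\ge g+\zeta_n$, and $Y_j^n\ge dG_n=g+\zeta_n$ whenever $d_{ij}>0$. By (9), Lemma 4 applies with $\zeta=\zeta_n$ to road $i$ and to each such road $j$. The corresponding demands and supplies are therefore at least $(1-\theta/c)f^*$.

By (A2), it is feasible to give every open road at this junction the outflow $(1-\theta/c)f^*$. There are at most $c$ such roads, and no outflow exceeds $f^*$. Hence every maximizer of the total flow gives each of them at least $(1-\theta)f^*$. This proves (c).

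*The upper bound in* (a). Let $p\le n$ be the last first step of a block with $Z_i^p<G_p+\tau f^*$. It exists because $Z_i^0=0$. With $p'=\min\{p+r,n+1\}$ we have $Z_i^{p'}\le G_p+2\tau f^*$.

For $p'\le l\le n$, the road is open whenever $b_i^l=1$. By (c) and $w_i^l\le\alpha_i^lf^*$,
$$Z_i^{l+1}-Z_i^l\le(1-\theta)f^*\Delta t\,(\alpha_i^l-b_i^l).$$
Summing and using (6) gives $Z_i^{n+1}\le G_p+f^*(2\tau+\varepsilon)\le\delta_{n+1}$.

*Free ends.* Lemma 3 applies at every free end with $\zeta=\zeta_n^*$. In case (i) this is because the backlog at the opposite end is at most $c\delta=\theta\sigma$. In case (ii) it is because all backlogs are at most $c\delta_n$.

At an exit, the lemma gives (b) at time $n+1$ directly. At an entry we use in addition
$$\tilde U^n+\Delta t\,q^n\ge(1-\theta)(U^n+\Delta t\,q^n)-\zeta_n^*\ge(1-\theta)U^{n+1}-\zeta_n^* .$$
A free junction occurs only in case (i). If $i$ is its incoming road, then $U_j=d_{ij}W_i$ and $\tilde U_j=d_{ij}\tilde W_i$. Lemma 3 gives
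$$\tilde W_i^{n+1}=\min\Big\{\tilde W_i^n+\Delta tD(\tilde\rho_{i,K}^n),\ \min_{j:\,d_{ij}>0}\frac{\tilde U_j^n+\Delta tS(\tilde\rho_{j,1}^n)}{d_{ij}}\Big\}\ge(1-\theta)W_i^{n+1}.$$
Thus all backlogs at this junction remain nonpositive, and the induction is complete.

Finally, (15) follows from Lemma 3 with $\zeta=c\delta_n$. ∎

To pass from counts to densities we need a one-sided estimate that holds for arbitrary boundary flows.

**Lemma 6.** *Every trajectory satisfies, for $0<k<K$,*
$$z_k^n:=\rho_k^n-\rho_{k+1}^n\le\psi_k^n:=M\Big(y_n+\frac2k+\frac2{K-k}\Big),\qquad y_n=\frac1{1+\eta n}.$$

*Proof.* The claim is trivial where $\psi\ge1$, and in particular for $n=0$. Suppose that it holds at time $n$ and that $\psi_k^{n+1}<1$. Then $2<k<K-2$, and $z_k^{n+1}=z_k+\lambda(F_{k+1}-2F_k+F_{k-1})$ involves only interior fluxes. Expanding $f$ about $\rho_k$ and about $\rho_{k+1}$ and using (A1), we find
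$$z_k^{n+1}\le p_-z_{k-1}+p_0z_k+p_+z_{k+1}-\tfrac{\lambda\kappa}2z_k^2 .$$

The function $f'(\rho)+\kappa\rho$ is nonincreasing, so $f'(\rho_k)-f'(\rho_{k+1})\le2v-\kappa(1+z_k)$. Together with $2\eta+\lambda v\le1$, this yields $p_0\ge\frac{\lambda\kappa}2(1+z_k)$. Put $\varphi_l=\min\{1,\psi_l^n\}\ge z_l$. Then
$$(\varphi_k-z_k)\big(p_0-\tfrac{\lambda\kappa}2(\varphi_k+z_k)\big)\ge0,$$
so we may replace every $z_l$ by $\varphi_l$ in the bound for $z_k^{n+1}$.

We have $\varphi_{k-1}-\varphi_k\le4M/k^2$ and $\varphi_{k+1}-\varphi_k\le4M/(K-k)^2$. Moreover $\psi_k^{n+1}\le\varphi_k\le\psi_k^n$ and $\lambda\kappa/2=2\eta/M$. Hence
$$z_k^{n+1}\le\psi_k^n+2\eta M\Big(\frac4{k^2}+\frac4{(K-k)^2}\Big)-\frac{2\eta}M(\psi_k^{n+1})^2\le\psi_k^n-2\eta My_{n+1}^2 .$$
The right-hand side is at most $\psi_k^{n+1}$, because $y_n-y_{n+1}=\eta y_ny_{n+1}\le2\eta y_{n+1}^2$. ∎

*Proof of Theorem* 1. Let all inner junctions be gated. Use the parameters (ii) for the first constant and (i) for the second. If $\theta<1$, let $\tilde N$ be the trajectory of step 3. If $\theta\ge1$, let all junction flows be zero.

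In either case $\tilde W\le W$ and $\tilde U\le U$ at all gated ends. At all other nodes, $N$ and $\tilde N$ are updated by the same nondecreasing map. This map is $H_k$, except at an entry, where it is $\min\{X_0+\Delta t\,q^n,H_0(X)\}$. Hence $\tilde N\le N$ by induction. Furthermore,
$$N^n-\tilde N^n\le\theta(f^*T+L_{\max})+c\delta_n .$$
This follows from (15) if $\theta<1$, and from $\tilde N\ge0$ otherwise.

In case (i) we have $c\delta_n=\theta\sigma\le\theta L_{\max}$. In case (ii) we have $\theta\le c\delta/L_{\max}$. The recursion $\delta_n=\delta+(c/d)\delta_{n-n_0}$ gives $\delta_n\le(1+c/d)^{n/n_0}\delta$, and $n_T/n_0\le8\nu T/(L_{\min}\Delta x)$. This proves (10). Estimate (12) follows from (8) and (10).

For (11), fix $n\ge1$ and put $\chi_k=(\min\{k,K+1-k\}/K)^{1/2}$ for $0\le k\le K+1$. The sequence $\chi_k\rho_k$, extended by zero at both ends, has total variation equal to twice the sum of its decreases. We have $Ky_n\le2L/(vt_n)$ and
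$$\sum_{k=1}^{K-1}\chi_k\Big(\frac2k+\frac2{K-k}\Big)\le4+4\sqrt2<10 .$$
By Lemma 6 the total variation is therefore at most
$$2\Big(1+\sum_{k=1}^{K-1}\chi_k\psi_k^n\Big)\le2M\Big(11+\frac{2L}{vt_n}\Big).$$
The same bound holds for $\tilde\rho$. Let $e=\rho^n-\tilde\rho^n$. Summation by parts and (10) give
$$\Delta x\sum_{k=1}^K\chi_ke_k^2=\sum_{k=0}^K(N_k^n-\tilde N_k^n)(\chi_{k+1}e_{k+1}-\chi_ke_k)\le4M\Big(11+\frac{2L}{vt_n}\Big)\mathcal E .$$
Since $\Delta x\sum_{k=1}^K\chi_k^{-1}\le4L$, the Cauchy–Schwarz inequality yields (11). ∎

**Discussion of approximation properties.** Theorem 1 differs from the application of [8, Lemma 1] to traffic networks in four respects.

1. For $\nu=O(\Delta x)$ its constants do not depend on the grid. Summing (11) over time gives a bound of order $\sqrt{\mathcal E}$ in the norm used in [8].
2. The rounded point satisfies all constraints of (P).
3. No regularity of the relaxed boundary fluxes is needed, so hypothesis (30) of [8] is removed.
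4. If $\sigma>0$, the bound (10) is linear in $T$ and does not depend on the number of roads.

We have not optimized the constants. The estimates are informative only when $\delta$ is small.

### 4.2. Case II: Phase durations and flux maximization.

Theorem 1 leaves $\beta$ unchanged, so every combinatorial constraint satisfied by $\beta$ is respected. To obtain a priori bounds, we let $r$ divide $n_T$ and apply sum-up rounding [20] to blocks.

Let $\bar\omega^l$ be the mean of $\omega$ over block $l$, and let $e^0=0$. On block $l$, take the unit vector $\bar\beta^l$ at a largest entry of $e^l+\bar\omega^l$, and put $e^{l+1}=e^l+\bar\omega^l-\bar\beta^l$. The entries of $e^l$ sum to zero. They stay above $-1$, because the chosen entry is positive before the subtraction. Thus $|\sum_sa_i^se_s^l|\le n_\Omega$. Every time interval consists of whole blocks and at most two partial ones, so (6) holds with
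$$\varepsilon=2(n_\Omega+1)\tau. \tag{16}$$
All green and red phases of this control last at least $\tau$.

**Theorem 7.** *Assume* (A1), (A2), (2), *and $\sigma>0$. Let $\varepsilon$ be given by* (16), *and suppose that $\theta=c\delta/\sigma<1$. Let $J^*$ be the optimal value of* (C), *and let $\Lambda=\sum_iL_i(L_i+1)$. Every feasible point of* (P) *or of its relaxation has $J\le J^*+R$. From a solution of* (C), *one rounding and one simulation produce the following points.*

(a) *Suppose that $\Omega$ is closed under switching to red any light that does not belong to a plain diverge. Then we obtain a feasible point of* (P) *that satisfies flux maximization, has all phases of length at least $\tau$, and has*
$$J\ge(1-\theta)J^*-\theta\Lambda-R .$$

(b) *Suppose that every light is green in some configuration and that $\xi=n_\Omega\varepsilon/T_{\rm red}\le1$. Then we obtain a feasible point of* (P) *that has all phases of length at least $\tau$, all red phases of length at most $T_{\rm red}$, and*
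$$J\ge(1-\theta)(1-\xi)J^*-(\theta+\xi)\Lambda-R .$$

*Proof.* The upper bound follows from (8), because (C) relaxes these problems. We use the parameters (i). For any feasible point of (C), estimate (15) and $N^0\le m\le L-\sigma$ give
$$\tilde N^n-N^0\ge(1-\theta)(N^n-N^0)-\theta L .$$
Consequently,
$$J_0(\tilde N)\ge(1-\theta)J_0(N)-\theta\Lambda. \tag{17}$$

For (a), declare all plain diverges free and apply step 3 to a solution of (C). Let a light show green exactly when its road is open. This program arises from $\beta$ by switching lights at gated junctions to red, so it takes values in $\Omega$. It is constant on blocks. By construction, $\tilde N$ satisfies flux maximization for this program. Now use (17) and (8).

For (b), let $N^{\rm stop}$ be the counts of the trajectories with $u=w=0$ on all roads. Together with the uniform control $\omega_s=1/n_\Omega$, they are feasible for (C), and $J_0(N^{\rm stop})\ge-\Lambda$. Form the convex combination of this point, with weight $\xi$, and a solution of (C). It is feasible, has $J_0\ge(1-\xi)J^*-\xi\Lambda$, and has $\alpha_i^n\ge\xi/n_\Omega$.

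Apply steps 2 and 3 to this combination. By (6), a red phase of $\beta$ lasts at most $n_\Omega\varepsilon/\xi=T_{\rm red}$. Again (17) and (8) give the bound. ∎

The upper bound $J^*+R$ remains valid when constraints are added to (P). For $\nu=O(\Delta x)$, the point in (a) is therefore globally optimal up to $O(\tau+\Delta x|\log\Delta x|)$. The same holds in (b) for fixed $T_{\rm red}$.

If $\Omega$ is a product of sets of configurations, one for each junction, then the junctions can be rounded separately. In that case $n_\Omega$ may be replaced by the largest number of configurations at one junction, and $\theta$ does not depend on the size of the network.

### 4.3. A note on flow functions that are only concave.

Let $f\not\equiv0$ be concave and $v$-Lipschitz with $f(0)=f(1)=0$, for example triangular. Choose any $\mu\ge\Delta x$, and replace $g$ by $2\Delta x+\mu\ell+8\nu T/\mu$. Then (10), (12), and Theorem 7 remain valid. For fixed $T$ and $\nu=O(\Delta x)$, the choice $\mu=\max\{\Delta x,(\nu T/\ell)^{1/2}\}$ gives $g=O((\Delta x|\log\Delta x|)^{1/2})$. We make no claim about (11) in this setting.

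The monotonicity properties of section 3 hold with secant slopes in place of $f'$, so only Lemma 2 needs a substitute. Let $X,X'\in\mathcal P$ and $0<k<K$. Let $\Pi$ be the tangent plane of the concave function $\oplus$ at $(X_k,X'_k)$, and let $(\pi,1-\pi)$ be its gradient. At the nodes $l=k\pm1$ there is a number $z$ with $|z|\le\Delta x/\mu\le1$ such that
$$0\le\Pi(X_l,X'_l)-X_l\oplus X'_l=\mu\log\big(\pi e^{-(1-\pi)z}+(1-\pi)e^{\pi z}\big)\le\pi\Delta x^2/\mu .$$
Here we used $e^t\le1+t+t^2$ for $|t|\le1$. With $s_0=4\nu\Delta t/\mu$, the bound $p_\pm\le2\eta$ and the concavity of $H_k$ give
$$H_k(X\oplus X')\ge\Pi\big(H_k(X),H_k(X')\big)-\pi s_0\ge\big(H_k(X)-s_0\big)\oplus H_k(X').$$
Hence $(X^p-ps_0)\oplus X'^p$ is a subsolution whenever $X$ and $X'$ are.

In the proof of Lemma 4 we now take $Q^p=\big(((B^p-ps_0)\oplus\bar B^p)-ps_0\big)\oplus A^p$. This lowers $B$ and $\bar B$ by at most $2n_Ts_0=8\nu T/\mu$, which the new $g$ absorbs. The rest of the argument is unchanged.

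## 5. Sharpness of the estimates.

All examples use $f(\rho)=\rho(1-\rho)$, $\nu=\Delta x/2$, roads of length one, and a single light that may be red or green. They satisfy (A1), (A2), and $\sigma\ge1/4$. The lower bounds hold for *every* feasible point with the given binary control.

### 5.1. The term $\varepsilon$.

Let one road form a loop through the light, with $\rho\equiv1/2$ and $\alpha\equiv1$. Let $\beta$ be red on $[0,\varepsilon)$ and green afterwards. Then $\tilde W^{n_T}\le(T-\varepsilon)/4$. Both the final count and the objective lose at least $\varepsilon/4$. Thus (10) and (12) cannot be improved in their order in $\varepsilon$.

### 5.2. The additive term.

On the same loop take $T=1$, $\rho\equiv3/4$, $\alpha\equiv3/4$, and $w\equiv3/16$. This point is feasible for the relaxation. Let $\beta$ have total green time at most $25/32$. For fixed $\Delta x$ and small $\Delta t$, sum-up rounding produces such controls with arbitrarily small $\varepsilon$.

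Suppose that $|N-\tilde N|\le\Delta x/64$ everywhere. Then $\tilde\rho_1\ge3/4-1/32$, so $S(\tilde\rho_1)\le7/32$. It follows that
$$W^{n_T}-\tilde W^{n_T}\ge\frac3{16}-\frac{25}{32}\cdot\frac7{32}=\frac{17}{1024}>\frac{\Delta x}{64},$$
which is a contradiction. Hence an additive term of order $\Delta x$ is necessary in (10). In particular, refining the time grid alone does not make every relaxed trajectory approximable by feasible roundings.

### 5.3. The square root.

Place the light between two roads with initial densities $1/2$ and $1/4$. Let $q\equiv1/4$, $T=4$, and $\Delta t=\Delta x/2$. For $0<\gamma\le1/20$, let $\alpha^n$ be the averages over the time steps of
$$\alpha(t)=\frac34+\frac\gamma{16}\sin\frac t\gamma ,$$
and let the flow through the light be $\alpha^n/4$. By monotonicity, the densities stay at least $1/2$ on the first road and at most $1/2$ on the second. So this point is feasible for the relaxation.

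Take $b^n=\lfloor3(n+1)/4\rfloor-\lfloor3n/4\rfloor$. Then (6) holds with $\varepsilon=\gamma^2/8+\Delta t$. From now on we consider only the second road.

Every feasible point with this control satisfies
$$\tilde N_k^{n+l}-\tilde N_k^n\le\tfrac3{16}\,l\Delta t+\tfrac14\Delta t. \tag{18}$$
For $k=0$ this follows from $\tilde u^n\le b^n/4$. For $n=0$ it follows by comparison with the stationary state of density $1/4$. The general case follows by induction on $n$, since the maps $H_1,\dots,H_K$ are nondecreasing.

For the relaxed point, extend $\alpha$ by $3/4$ to negative times. The exact solution of the conservation law has flow $\alpha(s)/4$ along the characteristic $t=s+x(1-\alpha(s))^{-1/2}$. For $0\le x\le1$ we have $1/2\le\partial t/\partial s\le3/2$ and $t\le s+3$. The exact count function therefore has a Lipschitz gradient, uniformly in $\gamma$. Its error in one step of the scheme is $O(\Delta x^2)$ at the nodes $1,\dots,K$ and zero at node $0$. By monotonicity it differs from $N$ by $O(\Delta x)$, uniformly in $\gamma$.

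At least $1/(8\gamma)$ of the intervals $[2j\pi\gamma,(2j+1)\pi\gamma]$ lie in $[0,1]$. For fixed $x$, the characteristics map them to disjoint time intervals in $[0,T]$. On each of these, the integral of the exact flow minus $3/16$ is at least $\gamma^2/64$. Round the endpoints to the time grid and use (18). For an absolute constant $C_1\ge1$ and all $0<k<K$, we obtain
$$\sum_n\Delta t\,|F_k^n-\tilde F_k^n|\ge\frac1{8\gamma}\Big(\frac{\gamma^2}{64}-C_1\Delta x\Big).$$

The flux $F$ is $1$-Lipschitz in each argument. On every grid with $\Delta x|\log\Delta x|\le\gamma^2/(128C_1)$, the sum $\sum_n\Delta t\,\|\rho^n-\tilde\rho^n\|_1$ is therefore at least a fixed multiple of $\gamma$, while $\mathcal E=O(\gamma^2)$. So the exponent $1/2$ in (11) is optimal. In particular, the linear $L^1$ rate of [8, Lemma 1] cannot hold for feasible points with a grid-independent constant.

## 6. Conclusion.

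For uniformly concave flow functions and configurations that cannot overload a road, the rounding error of POC for traffic lights is bounded uniformly in both grids. It is of order $\varepsilon+\Delta x|\log\Delta x|$ in the vehicle counts and the objective, and of the square root of this order in the densities. If the roads start neither empty nor completely jammed, the first stage can be replaced by a convex program with an a priori guarantee. We leave open whether the logarithm can be removed. We also leave open whether the guarantee under flux maximization extends to maximum red times, or to sets of configurations in which lights cannot freely be switched to red.
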